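# The Maximum Principle for Monotone Infinite Horizon Growth Problems with Discontinuous Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discounted logarithmic growth problem of Aseev, Kryazhimskii and Tarasyev when the control-affine right-hand side is only Borel measurable in the state. We assume that it is nonnegative, nondecreasing in the state, of at most linear growth, and uniformly positive for one value of the control. Its jumps may be dense, and trajectories may slide along them. We prove that every optimal pair satisfies a maximum principle in normal form, with a positive nonincreasing adjoint function and the transversality conditions at infinity. An optimal pair exists if the right-hand side is upper semicontinuous.

The adjoint system is replaced by a relation between measures. It gives the classical system at almost every time at which the right-hand side is differentiable and all coordinates have positive velocity. For technologies built from arbitrary nondecreasing functions of finitely many smooth monotone indices, it becomes an explicit Stieltjes equation on intervals of uniformly positive growth, provided the singular parts contributed by different indices are mutually singular.

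## 1. Statement of the problem

The object of this paper is the optimal control problem $(P)$:

$$\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m f_i(x)u^i,\qquad u\in U;\tag{1}$$

$$x(0)=x_0;\tag{2}$$

$$J(x,u)=\int_0^\infty e^{-\rho t}L(x,u)\,dt\to\max,\qquad L(x,u)=\sum_{i=1}^n\gamma_i\ln x^i+g(u).\tag{3}$$

The numbers $\rho$ and $\gamma_i$ are positive, $U\subset\mathbb R^m$ is convex and compact, and $g$ is concave and continuous. Passing to the affine hull, we suppose that $U$ has interior points. The functions $f_i$ are defined on an open orthant $G=\{x\in\mathbb R^n:x>\underline x\}$, where $0<\underline x<x_0$, and are assumed only to be Borel measurable.

Aseev, Kryazhimskii and Tarasyev [2] studied $(P)$ for continuously differentiable $f$ with $f\ge0$ and $\partial f/\partial x\ge0$. They obtained the maximum principle in normal form, with a nonnegative adjoint function $\psi$ and a Hamiltonian vanishing at infinity. Under further lower bounds on $f$ or $\partial f/\partial x$ they deduced the transversality conditions

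$$\lim_{t\to\infty}\psi(t)=0,\qquad \lim_{t\to\infty}\langle x_*(t),\psi(t)\rangle=0.\tag{4}$$

Their estimate of $\psi(0)$ uses the sign of $\partial f/\partial x$ but never its size. This suggests a question: *does a maximum principle for $(P)$ need any regularity of $f$ beyond monotonicity?* The question has economic content, since threshold externalities [3] lead to technologies that are monotone and discontinuous.

The later results for monotone problems [1], [11] assume differentiability in the state. The nonsmooth maximum principle [7] and its infinite horizon versions [6], [17] assume a Lipschitz condition. Hybrid and regional principles [4], [9] allow jumps, but need smooth data on regions separated by smooth interfaces, and locally finitely many switchings. The abstract principles of [15] take generalized differentiability of the reference flow as a hypothesis, whereas here that flow can be discontinuous. Arbitrary increasing upper semicontinuous technologies have been studied for one sector in discrete time [10], and drifts of bounded variation for stochastic systems [5]. We know of no deterministic maximum principle that covers an arbitrary nondecreasing right-hand side.

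Theorem 2 shows that, under the assumptions below, no continuity is needed. It imposes no structure on the discontinuity set and no transversal crossing condition. Corollaries 1 and 2 give conditions under which its adjoint relation is an equation. Two examples show that sliding occurs, and that jumps and Cantor parts of $\psi$ cannot be avoided.

Smoothing $f$ does not directly yield the maximum condition, because along a sliding arc the smoothed velocities need not converge to $f(x_*(t),u)$. We smooth the value function instead. Averaging it over *upward* shifts gives smooth functions that satisfy the Bellman inequality exactly, at every point. Each finite family of variations then produces a multiplier, and a separation argument produces a common one. The use of shifted averages is related to Krylov's method [12]. The idea of seeking the multiplier in the generalized gradient of the value function is due to Clarke and Vinter [8].

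Vector inequalities are coordinatewise, $|x|=\max_i|x^i|$, and $\mathbf 1=(1,\dots,1)$. An admissible pair consists of a measurable $u:[0,\infty)\to U$ and a locally absolutely continuous $x:[0,\infty)\to G$ satisfying (2) and, almost everywhere, (1). A control may generate several trajectories, so the maximum is taken over pairs. We assume throughout:

**(A1)** There is $C>0$ such that $0\le f(x,u)\le C(1+|x|)\mathbf 1$ on $G\times U$.

**(A2)** $f(x,u)\le f(y,u)$ whenever $x,y\in G$, $x\le y$ and $u\in U$.

**(A3)** There are $u_0\in U$ and $a>0$ such that $f(x,u_0)\ge a\mathbf 1$ on $G$.

These are derivative-free forms of hypotheses (H1)–(H4) of [2]. We impose them on all of $G$, whereas [2] requires $\partial f/\partial x\ge0$ only along admissible pairs.

## 2. Construction of smooth majorants and auxiliary results

Fix a control $u$ and a point $\xi\in G$, and put $(Sy)(t)=\xi+\int_0^tf(y(s),u(s))\,ds$. A continuous function $y:[0,\infty)\to G$ is a *lower solution* if $y\le Sy$. By (A1) and Gronwall's inequality, every lower solution satisfies

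$$1+|y(t)|\le(1+|\xi|)e^{Ct}.\tag{5}$$

The first lemma is the usual Knaster–Tarski argument [16].

**Lemma 1.** *The control $u$ generates a trajectory from $\xi$ that majorizes every lower solution.*

**Proof.** The constant $\xi$ is a lower solution. By (5), the functions $Sy$, with $y$ a lower solution, are equi-Lipschitz on bounded intervals. Hence their coordinatewise supremum $x$ is continuous, and $x\ge\xi$. From $y\le Sy\le x$ and (A2) we get $Sy\le Sx$, so $x\le Sx$. Thus $x$ is itself a lower solution, and its definition gives $Sx\le x$. ∎

Let $v(\xi)$ be the supremum of $J$ over pairs starting at $\xi$. By (5),

$$|L(x(t),u)|\le C_1(1+t),\qquad u\in U,\tag{6}$$

along all trajectories, uniformly for $\xi$ in bounded subsets of $G$. So $v$ is locally bounded. Concatenation of pairs gives

$$v(\xi)\ge\int_0^Te^{-\rho t}L(x,u)\,dt+e^{-\rho T}v(x(T))\tag{7}$$

for every pair starting at $\xi$, with equality for an optimal pair.

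Put $f_+(x,u)=\lim_{\varepsilon\downarrow0}f(x+\varepsilon\mathbf 1,u)$. This is the upper semicontinuous envelope of $f$ in $x$. It is affine in $u$ and satisfies (A1)–(A3).

**Theorem 1.** *Under (A1)–(A3), the function $v$ is nondecreasing and locally Lipschitz, and it does not change when $f$ is replaced by $f_+$. If $f=f_+$, then $(P)$ has an optimal pair.*

**Proof.** A trajectory from $\xi$ is a lower solution for any initial point $\xi'\ge\xi$. So $v$ is nondecreasing by Lemma 1.

For a constant control $u$, a trajectory from $\xi$ satisfies $x(t)\ge\xi+tf(\xi,u)$. Hence (7) gives

$$v(\xi+\tau f(\xi,u))-v(\xi)\le(e^{\rho\tau}-1)\bigl(v(\xi)-L(\xi,u)/\rho\bigr),\qquad\tau>0.\tag{8}$$

For $u=u_0$ and $\tau=|\xi'-\xi|/a$ the left side is at least $v(\xi')-v(\xi)$. Therefore $v$ is locally Lipschitz.

Let $v_+$ be the value function for $f_+$. Lemma 1 gives $v\le v_+$. If $x$ is a trajectory of $f_+$ from $\xi$, then $x+\varepsilon\mathbf 1$ is a lower solution for $f$ from $\xi+\varepsilon\mathbf 1$. So $v_+(\xi)\le v(\xi+\varepsilon\mathbf 1)$, and $v_+=v$ by continuity.

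Finally, let $f=f_+$ and take a maximizing sequence $u_k,x_k$. Passing to a subsequence, we have $x_k\to y$ uniformly and $u_k\to u_*$ weakly in $L^2$ on each $[0,T]$, where $u_*$ is a control. For $\varepsilon>0$ and large $k$,

$$x_k(t)\le x_0+\int_0^tf(y(s)+\varepsilon\mathbf 1,u_k(s))\,ds,\qquad t\le T.$$

Let $k\to\infty$, using that $f$ is affine in $u$, and then let $\varepsilon\downarrow0$. We find that $y$ is a lower solution for $u_*$. Let $x_*\ge y$ be the trajectory of Lemma 1. By (6) and the concavity of $g$,

$$J(x_*,u_*)\ge J(y,u_*)\ge\limsup_k J(x_k,u_k)=v(x_0).\qquad∎$$

The smooth majorants are

$$v_\varepsilon(x)=\int_{[0,1]^n}v(x+\varepsilon z)\,dz,\qquad 0<\varepsilon\le1.$$

They are continuously differentiable, and $\nabla v_\varepsilon\ge0$. On compact subsets of $G$ their gradients are uniformly bounded and $v_\varepsilon-v=O(\varepsilon)$.

**Lemma 2.** *For all $x\in G$ and $u\in U$,*

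$$\langle\nabla v_\varepsilon(x),f(x,u)\rangle+L(x,u)\le\rho v_\varepsilon(x).\tag{9}$$

**Proof.** Let $v$ be differentiable at a point $\xi\ge x$. Dividing (8) by $\tau$ and letting $\tau\downarrow0$ gives

$$\langle\nabla v(\xi),f(\xi,u)\rangle+L(\xi,u)\le\rho v(\xi).$$

Since $\nabla v(\xi)\ge0$, we may replace $f(\xi,u)$ and $L(\xi,u)$ by the smaller quantities $f(x,u)$ and $L(x,u)$. Now average over $\xi=x+\varepsilon z$. ∎

## 3. The main result

Define

$$\mathcal H(x,t,u,\psi)=\langle\psi,f(x,u)\rangle+e^{-\rho t}L(x,u),\qquad H(x,t,\psi)=\max_{u\in U}\mathcal H(x,t,u,\psi).$$

We need substitutes for the normal to a discontinuity and for the derivative of $f$.

Let $\chi:G\to\mathbb R$ be nondecreasing and let $x\in G$. Consider the vectors $h$ for which there are $M,r>0$ such that

$$f(y+\tau h,u)\ge f(y,u)-M\bigl[\tau+\chi(y+M\tau\mathbf 1)-\chi(y-M\tau\mathbf 1)\bigr]\mathbf 1\tag{10}$$

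whenever $|y-x|<r$, $0\le\tau<r$ and $u\in U$. Let $R_\chi(x)$ be the interior of the set of these vectors, and put

$$N_\chi(x)=\{\nu:\langle\nu,h\rangle\ge0\ \text{ for all }h\in R_\chi(x)\}.$$

For $\chi=0$ we write $R(x)$ and $N(x)$. Thus $R(x)$ consists of directions in which $f$ falls at a bounded rate near $x$. The function $\chi$ allows some of the singularities to be disregarded.

Applying (10) twice shows that $R_\chi(x)$ is a convex cone. By (A2) it contains every $h>0$, and with $h$ it contains every $h'\ge h$. It follows that $N_\chi(x)\subset\mathbb R^n_+$ and that the set $\{(x,h):h\in R_\chi(x)\}$ is open. For fixed $h$, the same $M,r$ can be used on any compact set of points $x$ with $h\in R_\chi(x)$.

For $h\in R(x)$ define, coordinatewise, a variant of the lower Michel–Penot derivative [14]:

$$Df(x,u;h)=\inf_{k\in R(x)\cup\{0\}}\ \liminf_{\tau\downarrow0}\frac{f(x+\tau k+\tau h,u)-f(x+\tau k,u)}{\tau}.$$

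Its coordinates lie in $[-M,+\infty]$. It is nondecreasing in $h$ and nonnegative for $h>0$. It equals $f_x(x,u)h$ if $f(\cdot,u)$ is differentiable at $x$. Its strict sublevel sets in $(x,u)$ arise from Borel sets by projections, countable unions and countable intersections, so they are analytic. Hence $Df$ is Lebesgue measurable along any admissible pair.

Given an optimal pair $u_*,x_*$, put

$$\Gamma(t)=e^{-\rho t}\Bigl(\frac{\gamma_1}{x_*^1(t)},\dots,\frac{\gamma_n}{x_*^n(t)}\Bigr),\qquad \chi_*(t)=\chi(x_*(t)),$$

$$\Phi(t)=\rho e^{-\rho t}v(x_*(t))=\rho\int_t^\infty e^{-\rho s}L(x_*,u_*)\,ds.$$

A *growth interval* is an open interval on which $\dot x_*\ge b\mathbf 1$ almost everywhere for some $b>0$.

For a nonincreasing vector function $\psi$ we write

$$-d\psi=-\dot\psi\,dt+\nu\,d\mu,$$

where $\mu$ is a nonnegative singular measure on $(0,\infty)$, $\nu\ge0$ and $\langle\nu,\mathbf 1\rangle=1$. The symbol $\partial v$ denotes Clarke's generalized gradient [7].

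**Theorem 2 (maximum principle).** *Let (A1)–(A3) hold, and let $u_*,x_*$ be an optimal pair in $(P)$. Then there is a positive, nonincreasing, right-continuous function $\psi:[0,\infty)\to\mathbb R^n$ with the following properties.*

*1) For almost every $t$,*

$$\langle-\dot\psi(t)-\Gamma(t),h\rangle\ge\langle\psi(t),Df(x_*(t),u_*(t);h)\rangle\qquad\forall h\in R(x_*(t)).\tag{11}$$

*For $\mu$-almost every $t$ we have $\nu(t)\in N(x_*(t))$.*

*2) Let $\chi$ be any nondecreasing function, and let $Z$ be a Borel subset of a growth interval with $d\chi_*(Z)=0$. Then $\nu(t)\in N_\chi(x_*(t))$ for $\mu$-almost every $t\in Z$.*

*3) For almost every $t$,*

$$\mathcal H(x_*(t),t,u_*(t),\psi(t))=H(x_*(t),t,\psi(t))=\Phi(t).\tag{12}$$

*4) We have $\psi(t)\in e^{-\rho t}\partial v(x_*(t))$ for all $t\ge0$, and both conditions (4) hold.*

**Remark 1.** The second equality in (12) is the stationarity condition of Michel [13] and of [2]. Where $f$ is continuously differentiable, $R=\mathbb R^n$ and $N=\{0\}$, so 1) is the classical adjoint system.

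Suppose instead that, near a point $x$ with $\sigma(x)=0$, we have $f=f^{\rm up}$ on $\{\sigma\ge0\}$ and $f=f^{\rm low}$ on $\{\sigma<0\}$. Let these three functions be $C^1$, with $0\ne\nabla\sigma(x)\ge0$ and $f^{\rm up}(x,\cdot)\ne f^{\rm low}(x,\cdot)$. Then

$$R(x)=\{h:\langle\nabla\sigma(x),h\rangle>0\},\qquad N(x)=\mathbb R_+\nabla\sigma(x),\qquad Df=f^{\rm up}_xh.$$

At such an interface, 1) is the adjoint system with an added term $\nabla\sigma\,d\lambda$, where $\lambda$ is a nonnegative measure carried by the contact times.

**Proof of Theorem 2.**

*Step 1. A compact set of multipliers.* Let $\Psi$ be the set of measurable functions $\psi$ that satisfy (12) and $\psi(t)\in e^{-\rho t}\partial v(x_*(t))$ almost everywhere. For each $t$ these are closed convex conditions on $\psi(t)$, and they imply $\psi(t)\ge0$. By (6) and (12),

$$\langle\psi(t),f(x_*(t),u)\rangle\le C_2(1+t)e^{-\rho t}\qquad\forall u\in U\tag{13}$$

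for almost every $t$, with $C_2$ independent of $\psi$. Taking $u=u_0$ shows that $\Psi$ is bounded in $L^2(0,\infty)$. It is also closed and convex, hence weakly compact. Step 3 will show that it is nonempty.

*Step 2. Tests.* A test consists of a vector $h$, a smooth function $\varphi\ge0$ with compact support in $(0,\infty)$, and a functional $E$ of one of two kinds.

- **First kind.** Here $h\in R(x_*(t))$ on the support of $\varphi$. We take a bounded measurable $\zeta$ with $\zeta(t)\le Df(x_*(t),u_*(t);h)$ on that support, and put $E(\psi)=\int\varphi\langle\psi,\zeta\rangle\,dt$.

- **Second kind.** Here $K$ is a compact subinterval of a growth interval, $h\in R_\chi(x_*(t))$ on $K$, and $\varphi$ is supported in the interior of $K$. We put $E(\psi)=-B\int\varphi\,(dt+d\chi_*)$.

In the second kind, $B=QM(1+4c)$ and $c=2M/b$. Here $M$ is a common constant in (10) on $x_*(K)$, and $Q$ is a Lipschitz constant of $v$ near $x_*(K)$. Note that $B$ does not depend on $\varphi$.

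Each test defines a weakly continuous affine functional

$$\Lambda(\psi)=\int\bigl[\dot\varphi\langle\psi,h\rangle-\varphi\langle\Gamma,h\rangle\bigr]dt-E(\psi).$$

*Step 3. For any finite family of tests there is $\psi\in\Psi$ with $\sum_j\Lambda_j(\psi)\ge0$.*

Number the tests $1,\dots,l$, placing those of the first kind first. Put $w_j=\sum_{i\le j}\varphi_ih_i$, $w_0=0$ and $w=w_l$. For small $\tau>0$ let

$$y_\tau=x_*+\tau w,\qquad \varepsilon=\tau^2,\qquad q_\tau(t)=e^{-\rho t}\nabla v_\varepsilon(y_\tau(t))\ge0.$$

The functions $q_\tau$ are uniformly bounded on each $[0,T]$. Along a sequence $\tau\downarrow0$ they converge weakly in every $L^2(0,T)$ to a function $\psi$. All limits below are taken along this sequence.

Define

$$\delta_j(t,u)=\tau^{-1}\bigl[f(x_*(t)+\tau w_j(t),u)-f(x_*(t)+\tau w_{j-1}(t),u)\bigr].$$

We first show that

$$\liminf\int\langle q_\tau,\delta_j(t,u_*(t))\rangle\,dt\ge E_j(\psi).\tag{14}$$

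For a test of the first kind, (10) gives $\delta_j\ge-M\varphi_j\mathbf 1$. Also $w_{j-1}(t)\in R(x_*(t))\cup\{0\}$, by the order of the tests. Where $\varphi_j(t)>0$, use the definition of $Df$ with $k=w_{j-1}(t)/\varphi_j(t)$. It gives $\liminf\delta_j(t,u_*(t))\ge\varphi_j(t)\zeta_j(t)$. By bounded convergence, the positive part of $\varphi_j\zeta_j-\delta_j(\cdot,u_*)$ tends to zero in $L^1$. Since $q_\tau$ is nonnegative, locally bounded and weakly convergent, (14) follows.

For a test of the second kind, put $z=x_*+\tau w_{j-1}$. For small $\tau$ we have $\dot z\ge(b/2)\mathbf 1$ on $K$, so $\chi_\tau=\chi\circ z$ is nondecreasing there. By (10) and the choice of $c$,

$$\delta_j\ge-M(\varphi_j+\omega_\tau)\mathbf 1,\qquad 
\omega_\tau(t)=\frac{\chi_\tau(t+c\tau\varphi_j(t))-\chi_\tau(t-c\tau\varphi_j(t))}{\tau}.$$

Since $\varphi_j$ is Lipschitz, $|t-s|\le c\tau\varphi_j(t)$ implies $|t-s|\le2c\tau\varphi_j(s)$ for small $\tau$. Fubini's theorem therefore gives

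$$\int\omega_\tau\,dt\le4c\int\varphi_j\,d\chi_\tau=-4c\int\dot\varphi_j\chi_\tau\,dt.$$

On the support of $\varphi_j$ we have $\chi_*(t-c'\tau)\le\chi_\tau(t)\le\chi_*(t+c'\tau)$ for some constant $c'$. So the right side tends to $4c\int\varphi_j\,d\chi_*$. As $\langle q_\tau,\mathbf 1\rangle\le Q$ on $K$ for small $\tau$, we again obtain (14).

The lower bounds for $\delta_j$ hold for every $u\in U$. Summing them gives

$$f(y_\tau(t),u)\ge f(x_*(t),u)-\beta_\tau(t)\mathbf 1,\qquad\|\beta_\tau\|_{L^1}=O(\tau).$$

Apply (9) at $y_\tau(t)$, use this estimate, and pass to the weak limit for $u$ in a countable dense subset of $U$. For almost every $t$ we get

$$\mathcal H(x_*(t),t,u,\psi(t))\le\Phi(t)\qquad\forall u\in U.\tag{15}$$

Now take $T$ beyond the support of $w$ and integrate the derivative of $e^{-\rho t}v_\varepsilon(y_\tau(t))$ over $[0,T]$. Equality in (7) and $v_\varepsilon-v=O(\tau^2)$ yield

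$$\int_0^T\bigl[\langle q_\tau,f(x_*,u_*)+\tau\dot w\rangle+e^{-\rho t}L(x_*,u_*)-\rho e^{-\rho t}v_\varepsilon(y_\tau)\bigr]dt=O(\tau^2).\tag{16}$$

In the limit, $\int_0^T[\mathcal H(x_*,t,u_*,\psi)-\Phi]\,dt=0$. With (15), this proves (12).

By upper semicontinuity of $\partial v$, for each rational vector $k$ and each $t$,

$$\limsup\langle q_\tau(t),k\rangle\le e^{-\rho t}\max_{q\in\partial v(x_*(t))}\langle q,k\rangle.$$

Fatou's lemma transfers this inequality to the weak limit. Thus $\psi(t)\in e^{-\rho t}\partial v(x_*(t))$ almost everywhere, and $\psi\in\Psi$.

Finally, estimate the last term of the integrand in (16) by (9) at $(y_\tau,u_*)$, and divide by $\tau$:

$$\int\bigl[\langle q_\tau,\dot w\rangle-\langle\Gamma,w\rangle\bigr]dt\ge\sum_j\int\langle q_\tau,\delta_j(t,u_*(t))\rangle\,dt-O(\tau).$$

By (14), $\sum_j\Lambda_j(\psi)\ge0$.

*Step 4. One multiplier passes all tests.* Suppose that no $\psi\in\Psi$ satisfies $\Lambda_j(\psi)\ge0$ for all $j=1,\dots,l$. Then the compact convex set $\{(\Lambda_j(\psi))_j:\psi\in\Psi\}$ misses $\mathbb R^l_+$. Separation gives $\lambda_j\ge0$ with $\sum_j\lambda_j\Lambda_j<0$ on $\Psi$. But $\lambda_j\Lambda_j$ corresponds to the test with $\lambda_j\varphi_j$ in place of $\varphi_j$, so this contradicts Step 3.

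The weakly closed sets $\{\psi\in\Psi:\Lambda(\psi)\ge0\}$ thus have the finite intersection property. By compactness, one function $\psi\in\Psi$ belongs to all of them.

*Step 5. The stated properties.* Use tests of the first kind with $h>0$ and $\zeta=0$. They give $-d\psi\ge\Gamma\,dt$ in the sense of distributions. Hence $\psi$ has a right-continuous representative with strictly decreasing coordinates. It is bounded by (13). Being nonnegative and strictly decreasing, it is positive.

Fix a rational $h$ and an integer $i$, and put $\zeta=\min\{Df(x_*,u_*;h),i\mathbf 1\}$. On the open set $\{t>0:h\in R(x_*(t))\}$ this function is locally bounded, and the tests give

$$\bigl[\langle-\dot\psi-\Gamma,h\rangle-\langle\psi,\zeta\rangle\bigr]dt+\langle\nu,h\rangle\,d\mu\ge0.$$

The two terms are mutually singular, so each is nonnegative. Letting $i\to\infty$ proves the inequalities in 1) for all rational $h$, outside common null sets. An arbitrary $h\in R(x_*(t))$ is a limit of rational vectors $h'\ge h$. Since $Df$ is nondecreasing in $h$, property 1) follows.

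Tests of the second kind give

$$\langle-\dot\psi-\Gamma,h\rangle\,dt+\langle\nu,h\rangle\,d\mu+B(dt+d\chi_*)\ge0$$

in the interior of $K$. Restrict this inequality to the intersection of $Z$ with a Lebesgue null set carrying $\mu$. Only the term $\langle\nu,h\rangle\,d\mu$ remains. Rational vectors $h$ and intervals $K$ with rational endpoints then give 2).

Property 3) holds because $\psi\in\Psi$. The inclusion in 4) extends to every $t$ because $\psi$ is right-continuous and $\partial v$ has a closed graph. Lastly, by (A2) and (A3),

$$x_*(t)\le\frac{|x_0|}{a}f(x_*(t),u_0)+\int_0^tf(x_*(t),u_*(s))\,ds.$$

Hence (13) gives

$$0\le\langle x_*(t),\psi(t)\rangle\le C_2\Bigl(\frac{|x_0|}{a}+t\Bigr)(1+t)e^{-\rho t}$$

almost everywhere, and then everywhere by right-continuity. Since $x_*\ge x_0>0$, both conditions (4) follow. ∎

**Remark 2.** If $f=f_+$, then $f(x_*(t),u)$ is right-continuous in $t$, so $H(x_*(t),t,\psi(t))=\Phi(t)$ for every $t$. In particular, $\rho v(x_0)=H(x_0,0,\psi(0))$ with $\psi(0)\in\partial v(x_0)$. This extends Corollary 3 and Remark 4 of [2] to discontinuous dynamics.

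**Remark 3.** If the jumps of $f$ are dense in every coordinate direction, $R(x)$ may be just the open positive orthant. Then 1) alone is only a lower bound for $-d\psi$. The corollaries below show how 2) and 3) recover equations even in this case.

**Corollary 1.** *Under the assumptions of Theorem 2, the following statements hold.*

*(a) For almost every $t$ such that $f(\cdot,u_*(t))$ is differentiable at $x_*(t)$, the vector*

$$\eta(t)=-\dot\psi(t)-[f_x(x_*(t),u_*(t))]^*\psi(t)-\Gamma(t)$$

*belongs to $N(x_*(t))$, and $\eta^i(t)=0$ whenever $\dot x_*^i(t)>0$.*

*(b) Let $\bar u$ be an interior point of $U$. On a growth interval, $\mu$ is absolutely continuous with respect to the measure $d\langle\mathbf 1,f(x_*(t),\bar u)\rangle$. In particular, $\psi$ is locally absolutely continuous there if $f(x_*(\cdot),\bar u)$ is.*

**Proof.** (a) The inclusion is (11), and it implies $\eta\ge0$. Take $t$ at which (12) holds, $\psi$ is differentiable, $\dot x_*=f(x_*,u_*)$ and $\dot\Phi=-\rho e^{-\rho t}L(x_*,u_*)$. The function

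$$\theta(s)=\mathcal H(x_*(s),s,u_*(t),\psi(s))-\Phi(s)\tag{17}$$

is nonpositive almost everywhere, vanishes at $t$, and is differentiable at $t$. Therefore $0=\dot\theta(t)=-\langle\eta(t),\dot x_*(t)\rangle$. Both vectors are nonnegative, so each product $\eta^i\dot x_*^i$ vanishes.

(b) There is $\lambda>0$ such that every $u\in U$ admits a representation $\bar u=\lambda u+(1-\lambda)u'$ with $u'\in U$. Put $\chi=\langle\mathbf 1,f(\cdot,\bar u)\rangle$. For $x\le y$, (A2) gives

$$0\le f(y,u)-f(x,u)\le\lambda^{-1}(\chi(y)-\chi(x))\mathbf 1.$$

Since $y+\tau h\ge y-\tau|h|\mathbf 1$, inequality (10) holds for every $h$. Thus $N_\chi=\{0\}$, and 2) gives the claim. ∎

We now consider threshold technologies

$$f(x,u)=F\bigl(x,A_1(\sigma_1(x)),\dots,A_p(\sigma_p(x)),u\bigr).\tag{18}$$

Here $F(x,\alpha,u)$ is $C^1$, affine in $u$ and nondecreasing in $\alpha$. The indices $\sigma_j$ are $C^1$ with $0\ne\nabla\sigma_j\ge0$. The functions $A_j:\mathbb R\to\mathbb R$ are arbitrary nondecreasing functions. Put $\alpha_j(t)=A_j(\sigma_j(x_*(t)))$.

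**Corollary 2.** *Let the assumptions of Theorem 2 hold, let $f$ have the form (18), and let $I$ be a growth interval. Suppose that the singular parts of the measures $d\alpha_j$ are mutually singular on $I$, which is automatic for $p=1$. Then the following statements hold on $I$.*

*(a) The function $\psi$ jumps only where some $\alpha_j$ jumps. At such a time $\psi(t-)-\psi(t)\in\mathbb R_+\nabla\sigma_j(x_*(t))$, and*

$$\max_{u\in U}\bigl\{\langle\psi(t\pm),F(x_*(t),\alpha(t\pm),u)\rangle+e^{-\rho t}L(x_*(t),u)\bigr\}=\Phi(t).\tag{19}$$

*(b) After a change on a Lebesgue null set, $u_*$ satisfies (12) and $f(x_*,u_*)\ge b\mathbf 1$ at every continuity point of $\alpha$. With any such representative, on the set of these points,*

$$-d\psi=\bigl(F_x^*\psi+\Gamma\bigr)dt+\sum_{j=1}^p\frac{\langle\psi,F_{\alpha_j}\rangle}{\langle\nabla\sigma_j,F\rangle}\,\nabla\sigma_j\,d\alpha_j.\tag{20}$$

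*All coefficients are evaluated at $(x_*(t),\alpha(t),u_*(t))$.*

**Proof.** Each function $\sigma_j(x_*(t))$ is increasing and locally bi-Lipschitz on $I$. So for almost every $t$ the function $A_j$ is differentiable at $\sigma_j(x_*(t))$, and $\dot\alpha_j=A_j'\langle\nabla\sigma_j,F\rangle$. Corollary 1(a) now gives the absolutely continuous part of (20).

Put $\chi=\sum_iA_i\circ\sigma_i$ and $\chi_j=\chi-A_j\circ\sigma_j$. Since $F$ is locally Lipschitz and nondecreasing in $\alpha$, we have locally

$$f(y+\tau h,u)\ge f(y,u)-M\Bigl[\tau+\sum_i\bigl(A_i(\sigma_i(y))-A_i(\sigma_i(y+\tau h))\bigr)^+\Bigr]\mathbf 1.$$

As $y+\tau h\ge y-\tau|h|\mathbf 1$, every $h$ belongs to $R_\chi(x)$. If $\langle\nabla\sigma_j(x),h\rangle>0$, the $j$th summand vanishes for $y$ near $x$ and small $\tau$. Hence

$$N_\chi(x)=\{0\},\qquad N_{\chi_j}(x)\subset\mathbb R_+\nabla\sigma_j(x).$$

Choose disjoint Lebesgue null Borel sets $Z_j\subset I$ carrying the singular parts of $d\alpha_j$. Property 2) for $\chi$ shows that, on $I$, the measure $\mu$ is carried by $\bigcup_jZ_j$, and that $\mu\ll d\alpha_j$ on $Z_j$. Property 2) for $\chi_j$ then gives

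$$-d\psi=\kappa_j\nabla\sigma_j\,d\alpha_j\quad\text{on }Z_j,\qquad\kappa_j\ge0.$$

One-sided limits in (12) give (19), which completes (a).

At a continuity point $t$ of $\alpha$, the function $\psi$ is continuous too. Let $s\to t$ through times at which (12) and $f(x_*,u_*)\ge b\mathbf 1$ hold. Any limit point of $u_*(s)$ has the same two properties at $t$. This supplies the representative in (b).

It remains to find $\kappa_j$. Differentiate the measures involved with respect to $dt+\sum_id\alpha_i$; on the line, one-sided intervals may be used for this. For $d\alpha_j$-almost every continuity point $t\in Z_j$, as $s\to t$ through other continuity points, the increment $\Delta=\alpha_j(s)-\alpha_j(t)$ is nonzero and

$$|s-t|+\sum_{i\ne j}|\alpha_i(s)-\alpha_i(t)|=o(|\Delta|),\qquad
\psi(s)-\psi(t)=-\kappa_j\nabla\sigma_j\,\Delta+o(|\Delta|).$$

The function (17) therefore satisfies

$$\theta(s)=\bigl(\langle\psi,F_{\alpha_j}\rangle-\kappa_j\langle\nabla\sigma_j,F\rangle\bigr)\Delta+o(|\Delta|).$$

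It is nonpositive on both sides of $t$, while $\Delta$ changes sign. So the coefficient of $\Delta$ vanishes, and (20) follows. ∎

We close with two examples.

**Example 1 (sliding along a threshold).** Let $n=2$, $\rho=\gamma_1=\gamma_2=1$, $U=[0,1]$, $g(u)=-u$, $x_0=(1,1)$, and

$$\dot x^1=u,\qquad\dot x^2=A(x^1)x^2,\qquad A(s)=\begin{cases}1,&s<2,\\2,&s\ge2.\end{cases}$$

An optimal pair exists by Theorem 1. If $T\in[1,\infty]$ is the first time at which $x^1=2$, integration by parts gives

$$J=1+e^{-T}-\int_0^\infty e^{-t}\Bigl(1-\frac1{x^1}\Bigr)u\,dt.$$

The control equal to $1$ on $[0,1]$ and to $0$ afterwards yields $J\ge1+e^{-1}-(1-e^{-1})/2>1$. Hence an optimal pair has $T<\infty$, and $u_*=0$ after $T$. It slides along the discontinuity forever.

By Remark 1, $\psi^2$ is continuous. For $t>T$, condition (12) gives $\psi^2x_*^2=e^{-t}$ and $\psi^1\le e^{-t}$. Letting $t\uparrow T$ in (12) gives $\psi^1(T-)=2e^{-T}$, so $\psi^1$ must jump.

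On $[0,T)$ the function $\lambda=e^t\psi^1$ satisfies $\dot\lambda=\lambda-1/x_*^1\le\lambda-1/2$. Thus $\lambda(t)\ge\frac12+\frac32e^{t-T}$. This exceeds $1$, and so forces $u_*=1$, when $0<T-t<\ln3$. Since $\ln3>1$, we must have $T=1$, and the control above is the unique optimal one. Its flow is discontinuous at $x_0$: after any decrease of $x_0^1$ the threshold is never reached.

**Example 2 (arbitrary singularities of the adjoint function).** Let $n=1$, $\gamma_1=1$, $U=[0,1/2]$, $g(u)=\ln(1-u)$ and $\dot x=uA(x)x$. Here $A$ is any bounded, right-continuous, nondecreasing function with $A\ge A_0>\rho$. An optimal pair exists by Theorem 1.

The function $W(\lambda)=\max_{u\in U}\{\lambda u+\ln(1-u)\}$ is convex, vanishes for $\lambda\le1$, and increases strictly for $\lambda\ge1$. Constant controls show that $\rho v(x)-\ln x\ge W(A_0/\rho)>0$. For $\lambda=e^{\rho t}\psi x_*A(x_*)$, Remark 2 gives

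$$W(\lambda(t))=\rho v(x_*(t))-\ln x_*(t).$$

Hence $\lambda\ge A_0/\rho$, and $\lambda$ is locally Lipschitz. By (12),

$$u_*(t)=\min\Bigl\{\frac12,\,1-\frac1{\lambda(t)}\Bigr\}\quad\text{a.e.},\qquad
\psi(t)=\frac{e^{-\rho t}\lambda(t)}{x_*(t)A(x_*(t))}.$$

The optimal control is locally Lipschitz, and $x_*$ is a locally bi-Lipschitz map onto $[x_0,\infty)$. The adjoint function is uniquely determined by the optimal pair, and it inherits every jump and the Cantor part of $A$ on $(x_0,\infty)$. The singular measure in Theorem 2 therefore can be neither omitted nor assumed atomic.
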